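\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand\cA{\mathcal A}
\newcommand\cD{\mathcal D}
\newcommand\cF{\mathcal F}
\newcommand\cH{\mathcal H}
\newcommand\cL{\mathcal L}
\newcommand\cS{\mathcal S}
\newcommand\cT{\mathcal T}
\newcommand\cU{\mathcal U}
\newcommand\cV{\mathcal V}
\newcommand\EE{\mathbb E}
\newcommand\GG{\mathbb G}
\newcommand\PP{\mathbb P}
\newcommand\RR{\mathbb R}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\cl}{clip}
\DeclareMathOperator{\Proj}{Proj}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\begin{document}

\title[Global convergence for MDPs of the third kind]{Global Convergence at the Minimax Rate for Markov Decision Processes of the Third Kind}
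\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study finite-horizon control problems in which the law of the cumulative reward has to match a target, with the error measured by a weighted distance between characteristic functions. B\"auerle and Vasileiadis showed that a neural policy gradient scheme approaches stationarity for a truncated and discretized version of this loss. We give a natural policy gradient method that approaches the global minimum of the exact loss over all history-dependent policies. Its output is a single randomized Markov policy on the augmented state. For a compact action interval, and under their conditions on the model, the excess distance is $\tilde O(n^{-1/2})$ after $n$ calls to a simulator. It is $\tilde O(n^{-1/3})$ if the learner only observes $n$ trajectories. For a reachable target the loss is therefore $\tilde O(n^{-1})$ and $\tilde O(n^{-2/3})$, respectively. We prove that no algorithm has a better exponent in either case.
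\end{abstract}

\maketitle

\noindent{\small\textsc{Key words:} Distributional MDPs, natural policy gradient, global convergence, minimax rates, characteristic functions}

\section{Introduction}

Most of the theory of Markov Decision Processes (MDPs) ranks policies by the mean or by a risk measure of the cumulative reward. In some problems the whole law of this reward is prescribed, for instance as a desired wealth profile or as the observed outcomes of another agent. \citet{BV} call these problems \emph{MDPs of the third kind}. They measure the mismatch by a loss $\cL$, the squared weighted $L^2$ distance between two characteristic functions, and they train a neural policy by stochastic gradient descent.

Their main theorem concerns a surrogate for $\cL$, in which the frequency integral is replaced by a finite sum and the noise is conditioned to be bounded. It assumes that the iterates stay in a compact set. After $K$ steps of sizes $\alpha_k$ with batches of $M$ trajectories, it bounds a weighted average of the expected squared gradients of the surrogate by
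\begin{equation}\label{eq:BV}
O\Big(1\Big/\sum_{k<K}\alpha_k\Big)+O(M^{-2}).
\end{equation}
The step sizes are square summable, so with $n=KM$ trajectories this bound is at best of order $n^{-2/5}$.

\subsection{Motivation}\label{se:motivation}
A small gradient does not imply that the two laws are close. Take one period, actions in $[0,1]$, the reward $r(a)=\max(2a-1,0)^2$ and the target $\delta_1$. The action $a=1$ has loss zero. If the initial network takes values in $[0,1/2]$, then every sampled gradient vanishes, and the iteration stays forever at a policy with positive loss. A global guarantee thus requires a different scheme.

\begin{prob}
Find a policy gradient method that converges to $\cL^*$, the infimum of the exact loss over all policies, and determine the best possible rate.
\end{prob}

\subsection{From Stationary Points to Global Minima}
We solve this problem up to logarithmic factors, which $\tilde O$ suppresses. Under the conditions that \citet{BV} place on the model, and for a compact action interval, our algorithm returns a Markov policy $\hat\pi$ with the following guarantees (Theorem~\ref{thm:main}).
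\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Information used & $\sqrt{\cL(\hat\pi)}-\sqrt{\cL^*}$ & $\cL(\hat\pi)$ if $\cL^*=0$\\ \hline
$n$ simulator calls & $\tilde O(n^{-1/2})$ & $\tilde O(n^{-1})$\\
$n$ observed trajectories & $\tilde O(n^{-1/3})$ & $\tilde O(n^{-2/3})$
\end{tabular}
\end{center}
The first row is the setting of \eqref{eq:BV}. There we obtain global optimality for the exact loss at a faster rate than was known for stationarity of the surrogate. The second row covers the case in which the dynamics can be neither evaluated nor differentiated. We need no hypothesis on the iterates, no transition density and no condition on exploration. Theorem~\ref{thm:lower} shows that all four exponents are optimal.

The algorithm uses softmax policies on a grid in place of neural networks. As in \citet{BV}, states and actions are scalar and the constants may grow exponentially with the horizon. The rates count samples. The tables stored by the algorithm have polynomial size, but we do not optimize its running time.

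\subsection{Literature Review}
The closest work is \citet{BV}, which builds on the dynamic programming theory of \citet{BGJ}. For finite state and action spaces, \citet{LM} match return distributions in Wasserstein distance, using expert trajectories or a known transition law.

Our loss is convex in the law of the augmented state, so the problem is a convex MDP. Policy gradient methods for such problems converge globally if the map from parameters to occupancy measures has a suitable inverse \citep{Zhang,Barakat}. \citet{Lin} need $O(\epsilon^{-4})$ trajectories for accuracy $\epsilon$ in bilinear MDPs. Neither structure is available here. The first phase of our algorithm follows a known principle: one updates a linear cost by online gradient steps and plays an optimistic best response to it \citep{Miryoosefi,Yu,Zahavy}. The softmax parametrization is that of maximum causal entropy \citep{Ziebart}. This principle yields a mixture of policies, none of which need be good on its own. We turn the mixture into one Markov policy by stagewise imitation, an idea of \citet{Sun}. To keep the rate $n^{-1/2}$ we take these gradient steps in a Dirichlet norm, whose dual is a familiar tool in planar matching \citep{AST}.

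For expected rewards and a two-dimensional state-action space, Lipschitz continuity gives the rate $n^{-1/4}$ from observed trajectories \citep{Sinclair}. Methods that exploit more regularity assume a smoothing Bellman operator \citep{Maran} or a smooth transition density \citep{Hu}. Smoothness of the transition \emph{function} implies neither, since the noise may degenerate. Our estimators combine several known devices: Lipschitz envelopes of optimistic values \citep{Domingues}, linear regression on cells \citep{Maran}, a bandwidth that depends on the resolution level \citep{TY}, and multilevel Monte Carlo \citep{Heinrich,Giles}. The lower bound for observed trajectories adapts the usual construction for bandits with covariates \citep{RZ}. The lower bound for simulators uses a different mechanism, described after Theorem~\ref{thm:lower}.

\subsection{Summary and Organization of the Article}
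Section~\ref{sec:problem} fixes the model and the assumption. Section~\ref{sec:algo} describes the algorithm. Section~\ref{sec:conv} proves the convergence theorem and states the lower bounds. Section~\ref{sec:appl} applies the result to two examples. The Appendix proves the auxiliary lemmas and the lower bounds.

\section{The Problem and Assumptions}\label{sec:problem}

\subsection{Problem Formulation}
The state space $\cS\subset\RR$ is a closed interval. The action space is a compact interval, which we take to be $\cA=[0,1]$. Starting from a given $s_0$ and $R_0=0$, let
\[
s_{t+1}=F_t(s_t,a_t,\varepsilon_{t+1}),\qquad R_{t+1}=R_t+r_t(s_t,a_t),\qquad t=0,\dots,T-1.
\]
Here $F_t$ and $r_t$ are measurable and the $\varepsilon_t$ are independent and standard normal. A policy $\sigma$ may be randomized and history-dependent. It is \emph{Markov} if the law of $a_t$ depends only on $(t,s_t,R_t)$.

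Let $w\ge0$ satisfy $\int w=1$ and $w_2:=\int u^2w(u)\,du<\infty$. Let $\varphi^*$ be the characteristic function of an arbitrary target law $\mu^*$, and put $\varphi_\sigma(u)=\EE^\sigma[e^{iuR_T}]$. The loss and its optimal value are
\[
\cL(\sigma)=\int_\RR|\varphi_\sigma(u)-\varphi^*(u)|^2w(u)\,du,\qquad \cL^*=\inf_\sigma\cL(\sigma).
\]
We regard $\cH=L^2(w;\mathbb C)$ as a real Hilbert space with $\langle g,h\rangle=\operatorname{Re}\int g\bar h\,w$. For $y\in\RR$ and $\theta\in\cH$ set $e_y(u)=e^{iuy}$ and $f_\theta(y)=\langle\theta,e_y\rangle$. Then
\begin{equation}\label{eq:H}
\cL(\sigma)=\|\varphi_\sigma-\varphi^*\|^2,\quad \|e_y\|=1,\quad \EE^\sigma f_\theta(R_T)=\langle\theta,\varphi_\sigma\rangle,\quad \Lip(f_\theta)\le\sqrt{w_2}\,\|\theta\|.
\end{equation}

The learner knows $w$ and $\varphi^*$ and can compute inner products among $\varphi^*$ and the $e_y$. We consider two kinds of access to the model, each with its own exponent $\gamma$.
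\begin{itemize}
\item[(S)] \emph{Simulator}, $\gamma=1/2$. A call returns $F_t(s,a,\varepsilon)$ and $r_t(s,a)$ at chosen arguments. The algorithm of \citet{BV} uses such calls together with derivatives.
\item[(O)] \emph{Observation}, $\gamma=1/3$. The learner runs episodes from $s_0$ and sees only the states, actions and rewards.
\end{itemize}

\subsection{Assumptions and Some Implications}
On $\RR^2$ we use the $\ell^1$ distance, written $|\cdot|$.

\begin{assumption}\label{as}
For every $b\ge1$ the learner knows nondegenerate compact intervals $I_0,\dots,I_T\subset\cS$ with $s_0\in I_0$, and numbers $1\le\lambda(b)\le\Gamma(b)$, such that the following holds for $t<T$ and $|\varepsilon|\le b$.
\begin{itemize}
\item[(i)] $F_t(\cdot,\cdot,\varepsilon)$ maps $I_t\times\cA$ into $I_{t+1}$.
\item[(ii)] After each $I_t$ is mapped affinely onto $[0,1]$, the first partial derivatives of $F_t(\cdot,\cdot,\varepsilon)$ and $r_t$ exist, are bounded by $\Gamma(b)$ and are $\Gamma(b)$-Lipschitz. Moreover $|r_t|\le\Gamma(b)$ and $|\partial_sF_t|\le\lambda(b)$.
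\end{itemize}
\end{assumption}

\begin{remark}\label{rem:BV}
We write (BV) for Assumptions 2--5 of \citet{BV}, imposed at each stage. They require that $|\EE F_t(s,a,\varepsilon)|$ grows at most linearly in $|s|$, and that $F_t$ is uniformly Lipschitz in $\varepsilon$. They also require that $F_t$, $r_t$ and their first derivatives in $(s,a)$ are uniformly Lipschitz in $(s,a)$.

The first two conditions give $|F_t(s,a,\varepsilon)|\le c(1+|s|+|\varepsilon|)$ for some $c\ge1$. Hence (i) holds for the increasing intervals $I_t=\cS\cap[-c_tb,c_tb]$, where $c_0=|s_0|+1$ and $c_{t+1}=c(2+c_t)$. Their lengths are $O(b)$ and bounded away from zero. So (BV) implies Assumption~\ref{as} with $\lambda(b)=O(1)$ and $\Gamma(b)=O(b^2)$.

Our only additional requirement on the model is that $\cS$ is a closed interval and $\cA$ a compact one. Compactness of $\cA$ takes the place of their compact parameter set, and their three numerical examples have it.
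\end{remark}

\subsection{Normalization}\label{se:norm}
Fix a budget $n\ge3$. Put $b=\sqrt{6\log n}$, $\Gamma=\Gamma(b)$ and $\kappa=1+\lambda(b)\le2\Gamma$. The letters $C,c$ denote positive constants that depend only on $T$ and $w$ and may change from line to line.

In the \emph{clipped model} each $\varepsilon_t$ is replaced by its projection onto $[-b,b]$. We describe and analyze the algorithm in this model, and return to the true model in the last step of the proof of Theorem~\ref{thm:main}. If a run in the true model meets a state outside $I_t$, it stops and returns an arbitrary Markov policy.

Identify each $I_t$ with $[0,1]$, and put
\[
\bar r_t=\frac{r_t}{2T\Gamma},\qquad \rho_t=\frac12+\frac{R_t}{2T\Gamma},\qquad x_t=(s_t,\rho_t)\in[0,1]^2.
\]
With $\cl$ the projection onto $[0,1]$, the transition operator of the augmented state is
\[
\cT_tv(x,a)=\EE\,v\big(F_t(s,a,\varepsilon),\cl(\rho+\bar r_t(s,a))\big),\qquad x=(s,\rho).
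\]
The projection is never active along a trajectory. By Assumption~\ref{as},
\begin{equation}\label{eq:lip}
\cT_tv\ \text{ is $\kappa\Lip(v)$-Lipschitz in $x$ and $2\Gamma\Lip(v)$-Lipschitz in $a$.}
\end{equation}
For $\|\theta\|\le1$ the cost $f_\theta(R_T)$ is a $K_0$-Lipschitz function of $x_T$, where $K_0=2T\Gamma\sqrt{w_2}$. From now on $K=\kappa^TK_0$.

Let $\GG=\{0,1/n,\dots,1\}$, and let $[\,\cdot\,]$ round each coordinate to a nearest point of $\GG$. Then $|x-[x]|\le1/n$ on $[0,1]^2$. Our decision rules use actions in $\GG$ and depend on $x$ only through $[x]$, so they are also defined in the true model.

\section{Gradient Descent Algorithm}\label{sec:algo}

\subsection{Estimating the Transitions}\label{se:critic}
A \emph{critic} assigns to each $t<T$ and $q=(s,a)\in\GG^2$ a linear functional $\hat P_{t,q}$ on functions on $[0,1]$, a number $\hat r_t(q)$ and a width $\beta_t(q)\ge0$. It is \emph{valid} if for all $t$ and $q$
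\begin{equation}\label{eq:valid}
\sup_{\Lip(g)\le1}\big|\hat P_{t,q}g-\EE g(F_t(q,\varepsilon))\big|+|\hat r_t(q)-\bar r_t(q)|\le\beta_t(q).
\end{equation}
For $x\in\GG^2$ and $a\in\GG$ put $\hat\cT_tv(x,a)=\hat P_{t,(s,a)}\,v\big(\cdot,\cl(\rho+\hat r_t(s,a))\big)$. A valid critic satisfies
\begin{equation}\label{eq:That}
|\hat\cT_tv(x,a)-\cT_tv(x,a)|\le\Lip(v)\,\beta_t(s,a).
\end{equation}
We construct the critic separately for each $t$ and omit this index. Below, $C_0$ is a sufficiently large constant that depends only on $T$.

\subsubsection*{Case (S)}
Let $J=\lfloor\log_4n\rfloor$. For $0\le l\le J$ let $F^l(\cdot,\varepsilon)$ be the piecewise bilinear interpolant of $F(\cdot,\varepsilon)$ on the grid of mesh $2^{-l}$. Draw independent noise variables $\varepsilon_{l,i}$ for $1\le i\le n_l:=\lceil n4^{-l}\rceil$. Set
\[
\hat P_qg=\sum_{l=0}^J\frac1{n_l}\sum_{i=1}^{n_l}\Big(g\big(F^l(q,\varepsilon_{l,i})\big)-g\big(F^{l-1}(q,\varepsilon_{l,i})\big)\Big),\qquad \beta(q)=C_0\Gamma\sqrt{\frac{\log n}{n}},
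\]
where the subtracted term is absent for $l=0$. Let $\hat r$ be the interpolant of $\bar r$ at level $J$. This critic is built once, using $O\big(\sum_ln_l4^l\big)=O(n\log n)$ calls.

\subsubsection*{Case (O)}
Let $B$ be the centered cubic B-spline. It is nonnegative, of class $C^2$, supported in $[-2,2]$, and its integer translates sum to one. It satisfies $B(y)=\sum_{|k|\le2}h_kB(2y-k)$ with $h_k=\frac18\binom4{k+2}$.

Let $J=\lceil\frac13\log_2n\rceil$. For $0\le l\le J$ and $y\in[0,1]$ put $B_l(y)=(B(2^ly-i))_{i=-1}^{2^l+1}$. Extend a function $g:[0,1]\to\RR$ to $\RR$ by its boundary values, and define
\[
c_{0,i}(g)=g(i)-g(0),\qquad c_{l,i}(g)=g(2^{-l}i)-\sum_jh_{i-2j}\,g(2^{1-l}j)\quad(l\ge1).
\]

Each past episode $j$ provides the covariate $q^j=([s_t^j],a_t^j)$ and the responses $Y_l^j=B_l(s_{t+1}^j)$. We append the observed value of $\bar r$ to $Y_0^j$ as one more coordinate.

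At level $l$, partition $[0,1]^2$ into $m_l^2$ equal squares, where $m_l=\lceil n^{1/6}2^{l/2}\rceil$. For $q$ in a square with center $q_0$ let $\psi(q)=(1,m_l(q-q_0))\in\RR^3$. Let $\nu_l(q)$ be the number of past covariates in that square. With sums over these covariates, define
\begin{gather*}
\Lambda=2I+\sum_j\psi(q^j)\psi(q^j)^\top,\qquad u_l(q)=\big(\psi(q)^\top\Lambda^{-1}\psi(q)\big)^{1/2},\\
\hat p_l(q)=\sum_jY_l^j\,\psi(q^j)^\top\Lambda^{-1}\psi(q).
\end{gather*}
Let $\hat r(q)$ be the appended coordinate of $\hat p_0(q)$, and set
\begin{align*}
\hat P_qg&=g(0)+\sum_{l=0}^J\sum_{i=-1}^{2^l+1}c_{l,i}(g)\,\hat p_{l,i}(q),\\
\beta(q)&=C_0\Gamma^2\sum_{l=0}^J\Big(2^{-l/2}\sqrt{\log n}\;u_l(q)+n^{-1/3}\big(1+\sqrt{\nu_l(q)}\,u_l(q)\big)\Big).
\end{align*}
This critic is updated after every episode.

\subsection{Controls and the Stochastic Gradient}
The parameter of a policy is an element $\theta$ of the unit ball $\Theta$ of $\cH$. Let $\tau=n^{-1/2}$. Given a critic, let $V_T$ be $f_\theta(R_T)$, viewed as a function of $x_T$. For $t=T-1,\dots,0$ define
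\begin{equation}\label{eq:soft}
\begin{aligned}
Q_t(x,a)&=\hat\cT_tV_{t+1}(x,a)-K\beta_t(s,a),&&x\in\GG^2,\ a\in\GG,\\
U_t(x)&=-\tau\log\Big(\frac1{n+1}\sum_{a\in\GG}e^{-Q_t(x,a)/\tau}\Big),&&x\in\GG^2,\\
V_t(x)&=\max_{x'\in\GG^2}\big\{U_t(x')-K|x-x'|\big\},&&x\in[0,1]^2.
\end{aligned}
\end{equation}
The Markov policy $\pi^\theta$ is given by $\pi_t^\theta(a|x)\propto\exp(-Q_t([x],a)/\tau)$ for $a\in\GG$. One episode of $\pi^\theta$ gives the unbiased estimate $e_{R_T}-\varphi^*$ of the residual $\varphi_{\pi^\theta}-\varphi^*$, and we move $\theta$ in this direction.

\begin{remark}
This is a natural policy gradient step in the sense of \citet{Kakade}, with estimated transitions. To see this, use the exact operators $\cT_t$ in \eqref{eq:soft}, with $\beta_t=0$, $V_t=U_t$ and no rounding. Differentiating the recursion gives $\nabla_\theta V_t=\EE[e_{R_T}|x_t]$ and $\nabla_\theta Q_t=\EE[e_{R_T}|x_t,a_t]$. The score of a trajectory is thus $Z=-\tau^{-1}\sum_t(\nabla_\theta Q_t-\nabla_\theta V_t)$.

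The terms of this sum are increments of the Doob martingale of $e_{R_T}$. By orthogonality, the derivative of $\varphi_{\pi^\theta}$ in direction $h$ is $\EE[e_{R_T}\langle Z,h\rangle]=-\tau\mathcal I_\theta h$, where $\mathcal I_\theta h=\EE[Z\langle Z,h\rangle]$ is the Fisher operator. Hence
\[
-\nabla_\theta\cL(\pi^\theta)=2\tau\,\mathcal I_\theta(\varphi_{\pi^\theta}-\varphi^*).
\]
The proofs below do not use this identity.
\end{remark}

\subsection{Test Functions for the Augmented State}
The second phase of the algorithm compares laws on $[0,1]^2$. Let $\cD$ be the space of functions on $\GG^2$ that vanish at the origin, extended to $[0,1]^2$ by bilinear interpolation. We give it the Hilbert norm
\[
\|v\|_\cD^2=\sum_{x\sim x'}(v(x)-v(x'))^2,
\]
where the sum runs over the edges of the grid. Let $\cV\subset\cD$ be the closed convex set on which $|v(x)-v(x')|\le1/n$ for every edge. For $x\in[0,1]^2$ define $k_x\in\cD$ by $\langle k_x,v\rangle_\cD=v(x)$ for all $v\in\cD$.

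\subsection{Algorithm}
Each step below uses the current critic, and $\Proj$ denotes the metric projection in $\cH$ or $\cD$.

\begin{algo}\label{alg}\leavevmode

\noindent\textbf{Phase 1 (policy gradient).} Put $\theta_1=0$. For $k=1,\dots,n$, run one episode of $\pi^k:=\pi^{\theta_k}$, observe its cumulative reward $R^k$, and set
\[
\theta_{k+1}=\Proj_\Theta\Big(\theta_k+\frac{e_{R^k}-\varphi^*}{2\sqrt n}\Big).
\]
Let $\bar\pi$ be the mixture that draws $k$ uniformly at the start of an episode and then follows $\pi^k$.

\smallskip
\noindent\textbf{Phase 2 (passage to a Markov policy).} For $t=0,\dots,T-1$ in turn, put $v_1=0$ and repeat the following for $k=1,\dots,n$.
\begin{enumerate}
\item Let $d_k(x)$ be the smallest minimizer over $a\in\GG$ of $\hat\cT_tv_k([x],a)-\beta_t([s],a)$.
\item Run one episode with the rules $\hat\pi_0,\dots,\hat\pi_{t-1},d_k$, followed by the action $0$. Then run one episode of $\bar\pi$. Call their augmented states at time $t+1$, respectively, $X$ and $\bar X$.
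\item Set $v_{k+1}=\Proj_\cV\big(v_k+(k_X-k_{\bar X})/(5\sqrt{n\log n})\big)$.
\end{enumerate}
After these $n$ rounds define $\hat\pi_t(\cdot|x)=\frac1n\sum_{k=1}^n\delta_{d_k(x)}$.

\smallskip
\noindent\textbf{Output:} the Markov policy $\hat\pi=(\hat\pi_0,\dots,\hat\pi_{T-1})$.
\end{algo}

The algorithm runs $N=(2T+1)n$ episodes. In case (S) it makes $O(n\log n)$ calls in total.

\section{Convergence of the Algorithm}\label{sec:conv}

We need four lemmas, whose proofs are in the Appendix. The first two refer to the clipped model. Let $\cF_{j-1}$ be the information available before episode $j$, and let $\beta^j$ be the width of the critic at that time. Put
\[
\epsilon_n=\Gamma^2n^{-\gamma}\log^2n.
\]

\begin{lemma}\label{lem:critic}
In both cases (S) and (O), with probability at least $1-Cn^{-2}$, all critics used by the algorithm are valid and
\[
\frac1n\sum_{j=1}^N\sum_{t<T}\EE\big[\beta_t^j([s_t^j],a_t^j)\,\big|\,\cF_{j-1}\big]\le C\epsilon_n.
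\]
\end{lemma}

The next lemma compares $\pi^\theta$ with all policies at once. It is the source of the global guarantee.

\begin{lemma}\label{lem:policy}
If $\theta\in\Theta$ and the critic is valid, then
\[
\langle\theta,\varphi_{\pi^\theta}-\varphi^*\rangle\le\sqrt{\cL^*}+2K\sum_{t<T}\EE^{\pi^\theta}\beta_t([s_t],a_t)+T\tau\log(n+1)+\frac{4TK\Gamma}n.
\]
\end{lemma}

Both phases use the following form of the regret bound of \citet{Zinkevich}.

\begin{lemma}\label{lem:ogd}
Let $\mathcal C\ni0$ be a closed convex subset of a separable Hilbert space, all of whose elements have norm at most $D$. Let $(g_k)$ be adapted with $\|g_k\|\le G$, and let $\bar g_k$ be the conditional mean of $g_k$ given the past. Put $y_1=0$ and $y_{k+1}=\Proj_{\mathcal C}\big(y_k+Dg_k/(G\sqrt n)\big)$. With probability at least $1-4n^{-2}$,
\[
\sup_{y\in\mathcal C}\frac1n\sum_{k=1}^n\langle y,\bar g_k\rangle\le\frac1n\sum_{k=1}^n\langle y_k,\bar g_k\rangle+9DG\sqrt{\frac{\log n}n}.
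\]
\end{lemma}

\begin{lemma}\label{lem:dir}
Every $v\in\cV$ is $1$-Lipschitz and has $\|v\|_\cD\le2$. For every $x\in[0,1]^2$ we have $\|k_x\|_\cD\le5\sqrt{\log n}$. The Wasserstein distance between probability measures on $[0,1]^2$ satisfies
\[
W_1(\mu,\mu')\le\sup_{v\in\cV}\int v\,d(\mu-\mu')+\frac4n.
\]
\end{lemma}

We can now state the main result. It refers to the true model and the exact loss.

\begin{theorem}[Global convergence]\label{thm:main}
Let Assumption~\ref{as} hold. Put $\gamma=1/2$ in case (S) and $\gamma=1/3$ in case (O). With probability at least $1-Cn^{-2}$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\sqrt{\cL(\hat\pi)}\le\sqrt{\cL^*}+\delta_n,\qquad \delta_n=C\kappa^T\Gamma^3n^{-\gamma}\log^2n.
\end{equation}
Consequently,
\begin{equation}\label{eq:mean}
\EE\,\cL(\hat\pi)-\cL^*\le2\delta_n\sqrt{\cL^*}+\delta_n^2+Cn^{-2}.
\end{equation}
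Under (BV) we have $\delta_n=O(n^{-\gamma}\log^5n)$, uniformly in the target, and $\cL(\hat\pi)\to\cL^*$ almost surely as $n\to\infty$.
\end{theorem}

\begin{proof}
Steps 1 and 2 take place in the clipped model. We work on the event of Lemma~\ref{lem:critic} and on the events given by $T+1$ applications of Lemma~\ref{lem:ogd}. Their intersection has probability at least $1-Cn^{-2}$.

\medskip\noindent\textbf{Step 1: The mixture.}
Apply Lemma~\ref{lem:ogd} with $\mathcal C=\Theta$, $D=1$, $G=2$ and $g_k=e_{R^k}-\varphi^*$. Then $\bar g_k=\varphi_{\pi^k}-\varphi^*$, and the average of these vectors is $\varphi_{\bar\pi}-\varphi^*$. Thus
\[
\|\varphi_{\bar\pi}-\varphi^*\|\le\frac1n\sum_{k=1}^n\langle\theta_k,\varphi_{\pi^k}-\varphi^*\rangle+18\sqrt{\frac{\log n}n}.
\]
Bound each summand by Lemma~\ref{lem:policy} and the average of the widths by Lemma~\ref{lem:critic}. This gives
\begin{equation}\label{eq:step1}
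\|\varphi_{\bar\pi}-\varphi^*\|\le\sqrt{\cL^*}+CK\epsilon_n.
\end{equation}

\medskip\noindent\textbf{Step 2: The Markov policy.}
Let $\mu_t$ and $\bar\mu_t$ be the laws of $x_t$ under $\hat\pi$ and $\bar\pi$, and put $\Delta_t=W_1(\mu_t,\bar\mu_t)$. Both laws are determined when stage $t$ of Phase 2 begins.

In round $k$ of that stage let $H_k(x)=\min_{a\in\GG}\cT_tv_k(x,a)$. This function is $\kappa$-Lipschitz by \eqref{eq:lip}. By \eqref{eq:That} and the choice of $d_k$,
\[
\cT_tv_k([x],d_k(x))\le H_k([x])+2\beta_t([s],d_k(x)).
\]
Replacing $[x]$ by $x$ in $\cT_tv_k$ and $H_k$ costs at most $2\kappa/n$. Since $\bar\pi$ uses only actions in $\GG$,
\[
\int H_k\,d\mu_t\le\int H_k\,d\bar\mu_t+\kappa\Delta_t\le\int v_k\,d\bar\mu_{t+1}+\kappa\Delta_t.
\]
The conditional mean $\bar g_k$ of $g_k=k_X-k_{\bar X}$ therefore satisfies
\[
\langle v_k,\bar g_k\rangle_\cD\le\kappa\Delta_t+2\int\beta_t([s],d_k(x))\,\mu_t(dx)+\frac{2\kappa}n.
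\]
The integral is one of the terms in Lemma~\ref{lem:critic}. By the definition of $\hat\pi_t$,
\[
\frac1n\sum_{k=1}^n\langle v,\bar g_k\rangle_\cD=\int v\,d(\mu_{t+1}-\bar\mu_{t+1})\qquad\text{for all }v\in\cV.
\]
By Lemma~\ref{lem:dir} we may apply Lemma~\ref{lem:ogd} with $\mathcal C=\cV$, $D=2$ and $G=10\sqrt{\log n}$. We obtain
\[
\Delta_{t+1}\le\kappa\Delta_t+C\epsilon_n+\frac{2\kappa+4}n+\frac{180\log n}{\sqrt n}\le\kappa\Delta_t+C\epsilon_n.
\]
As $\Delta_0=0$, it follows that $\Delta_T\le C\kappa^T\epsilon_n$. Testing against $f_\theta$ for $\theta\in\Theta$ gives $\|\varphi_{\hat\pi}-\varphi_{\bar\pi}\|\le K_0\Delta_T\le CK\epsilon_n$. Together with \eqref{eq:step1}, this proves \eqref{eq:main} in the clipped model.

\medskip\noindent\textbf{Step 3: The true model.}
We have $\PP(|\varepsilon_t|>b)\le2n^{-3}$, and a run involves at most $Cn$ noise variables. So the runs in the two models can be coupled to agree with probability at least $1-Cn^{-2}$.

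The same coupling, applied to one episode, shows that the two versions of $\varphi_\sigma$ differ in norm by at most $4Tn^{-3}$ for every policy $\sigma$. Hence $\sqrt{\cL(\hat\pi)}$ and $\sqrt{\cL^*}$ each change by at most this amount, and \eqref{eq:main} follows.

Since $\cL\le4$, we get \eqref{eq:mean}. Under (BV), Remark~\ref{rem:BV} gives $\kappa=O(1)$ and $\Gamma=O(\log n)$. Almost sure convergence follows from the Borel--Cantelli lemma.
\end{proof}

Neither exponent can be improved under (BV). In the next theorem the algorithms may be adaptive and randomized, and they may return any history-dependent policy $\hat\sigma$.

\begin{theorem}[Optimality of the rates]\label{thm:lower}
Fix $w$ and $T$. There are $c,\ell_0>0$ and a fixed choice of the constants in (BV) such that the following holds for all large $n$.
\begin{itemize}
\item[(a)] Let $T\ge5$. There is a target with the following property. For every algorithm that makes at most $n$ simulator calls, even if each call also returns derivatives, some model satisfying (BV) has
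\[
\cL^*=0\quad\text{and}\quad\EE\,\cL(\hat\sigma)\ge c\,n^{-1}.
\]
\item[(b)] Let $T\ge3$ and $0\le\ell\le\ell_0$. There is a target with the following property. For every algorithm that observes $n$ episodes, some stationary model satisfying (BV) has
\[
\cL^*=\ell\quad\text{and}\quad\EE\,\cL(\hat\sigma)-\cL^*\ge c\big(\sqrt\ell\,n^{-1/3}+n^{-2/3}\big).
\]
\end{itemize}
\end{theorem}

Up to logarithms, \eqref{eq:mean} is thus sharp for reachable targets in case (S), and for every small value of $\cL^*$ in case (O). The models in (a) are time-dependent.

The proof is in the Appendix. In part (a) the target forces the controller to cancel a random reward collected earlier, which spreads the trajectories over the whole state-action square. It also forces the controller to react to the sign of a very small signal. The total probability of that reaction then depends on more signs than the algorithm can query.

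\section{Applications}\label{sec:appl}

The next two examples come from \citet{BV}, where the hypotheses hold after conditioning on bounded noise. Assumption~\ref{as} covers them without conditioning.

\subsection{Linear Quadratic Control Problem}
Let $F_t(s,a,\varepsilon)=s+a+\sigma_\varepsilon\varepsilon$ and $r_t(s,a)=-\frac12(s^2+a^2)$, with actions in a compact interval. The reward is not globally Lipschitz, but the intervals of Remark~\ref{rem:BV} still give $\lambda(b)=1$ and $\Gamma(b)=O(b^2)$. Hence $\delta_n=O(n^{-\gamma}\log^5n)$ for every target.

\subsection{Targeting Wealth Distributions by Investment}
Let $s\ge0$ be the wealth, with $s_0>0$, and let $a\in[0,1]$ be the fraction held in the stock. For market constants $\alpha_0,\alpha_1,\alpha_2$,
\[
F_t(s,a,\varepsilon)=s\big((1-a)e^{\alpha_0}+ae^{\alpha_1+\alpha_2\varepsilon}\big).
\]
The only reward is the wealth at the last stage. With $\alpha=|\alpha_0|+|\alpha_1|+|\alpha_2|$, take $I_t=[0,s_0e^{\alpha tb}]$. Then $\lambda(b)=1$ and $\Gamma(b)=O(e^{\alpha Tb})$, so $\delta_n=n^{-\gamma+o(1)}$. If some investment strategy generates the target, the expected loss is at most $n^{-1+o(1)}$ with a simulator. It is at most $n^{-2/3+o(1)}$ from observed wealth paths.

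\section{Appendix}

\subsection{Bounds for the Critic}

\begin{proof}[Proof of Lemma~\ref{lem:critic} in case (S)]
Fix $t$ and $q$. The interpolants take values in $[0,1]$ and satisfy $|F^l-F|\le C\Gamma4^{-l}$. The expectation of $\hat P_qg$ telescopes to $\EE g(F^J(q,\varepsilon))$. So the bias and the error of $\hat r$ contribute at most $C\Gamma/n$ to \eqref{eq:valid}.

Put $H(y)=(\hat P_q-\EE\hat P_q)\mathbf 1_{[0,y]}$ and $Z=\int_0^1|H(y)|\,dy$. Since $\hat P_q1=1$, integration by parts gives $|(\hat P_q-\EE\hat P_q)g|\le\Lip(g)\,Z$.

For $l\ge1$ the indicators of $\{F^l\le y\}$ and $\{F^{l-1}\le y\}$ differ only for $y$ in an interval of length at most $C\Gamma4^{-l}$. By independence,
\[
(\EE Z)^2\le\int_0^1\EE H(y)^2\,dy\le\sum_{l=0}^J\frac{C\Gamma4^{-l}}{n_l}\le\frac{C\Gamma\log n}n.
\]
There are at most $3n$ variables $\varepsilon_{l,i}$. Changing one of them changes $Z$ by at most $C\Gamma4^{-l}/n_l\le C\Gamma/n$. McDiarmid's inequality gives $Z\le C\Gamma\sqrt{\log n/n}$ with probability at least $1-n^{-4}$. A union bound over $t$ and $q$ proves validity for large $C_0$. The bound on the widths holds by definition.
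\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:critic} in case (O)]
Fix $t$. Let $p_l(q)$ be the mean of the response $Y_l$ given $(s_t,a_t)=q$.

\medskip\noindent\textbf{Step 1: Decomposition into levels.}
Let $\Lip(g)\le1$. Over even $k$, and also over odd $k$, we have $\sum h_k=1$ and $\sum|k|h_k\le1$. Hence $|c_{l,i}(g)|\le2^{-l}$. The two-scale relation for $B$ gives, by telescoping,
\[
g(0)+\sum_{l=0}^J\sum_ic_{l,i}(g)B(2^ly-i)=\sum_ig(2^{-J}i)B(2^Jy-i),\qquad y\in[0,1].
\]
The right-hand side is within $2^{1-J}$ of $g(y)$. The left-hand side of \eqref{eq:valid} is therefore at most
\begin{equation}\label{eq:levels}
2n^{-1/3}+\sum_{l=0}^J2^{-l}\|\hat p_l(q)-p_l(q)\|_1.
\end{equation}

\medskip\noindent\textbf{Step 2: Regression on one square.}
At most four translates of $B$ are nonzero at any point, so $\|B_l'\|_1\le C2^l$ and $\|B_l''\|_1\le C4^l$ pointwise. By the chain rule, the partial derivatives of $p_l$ are bounded by $C\Gamma2^l$ and are $C\Gamma^24^l$-Lipschitz, both in the norm $\|\cdot\|_1$.

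Fix a square at level $l$, and write the first-order Taylor polynomial of $p_l$ at its center as $M\psi(q)$. Since $2^l/m_l\le\sqrt2$, each column of $M$ has $\ell^1$ norm at most $C\Gamma$. The Taylor error on the square is at most $C\Gamma^24^l/m_l^2$. Rounding the state changes $p_l$ by at most $C\Gamma2^l/n$. The sum of these two errors is at most
\[
\eta_l:=C\Gamma^22^ln^{-1/3}.
\]
Write $\psi_j=\psi(q^j)$. For covariates in the square we then have $Y_l^j=M\psi_j+\zeta_j+\xi_j$, where $\|\zeta_j\|_1\le\eta_l$ and $\xi_j$ has mean zero given everything up to $a_t^j$. For a vector $\iota$ of signs,
\begin{equation}\label{eq:ridge}
\iota^\top\big(\hat p_l(q)-M\psi(q)\big)=\psi(q)^\top\Lambda^{-1}\Big(-2M^\top\iota+\sum_j\psi_j\,\iota^\top\zeta_j+\sum_j\psi_j\,\iota^\top\xi_j\Big).
\end{equation}

We bound the three terms in the norm $\|y\|_{\Lambda^{-1}}=(y^\top\Lambda^{-1}y)^{1/2}$. The first is at most $C\Gamma$. The second is at most $\eta_l\sqrt{\nu_l(q)}$, because the matrix $\Psi$ with rows $\psi_j^\top$ satisfies $\Psi\Lambda^{-1}\Psi^\top\preceq I$.

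For the third we use Theorem~1 of \citet{APS}. It concerns predictable vectors $\psi_j$ and conditionally centered $\varsigma$-sub-Gaussian scalars $Z_j$. It states that, with probability at least $1-\delta$ and simultaneously at all times,
\[
\Big\|\sum_j\psi_jZ_j\Big\|_{\Lambda^{-1}}^2\le2\varsigma^2\log\frac{\det(\Lambda/2)^{1/2}}\delta.
\]
Take $Z_j=\iota^\top\xi_j$, and put $\psi_j=0$ for episodes that miss the square. Since $\|Y_l^j\|_1\le2$, we may take $\varsigma=2$. Since $\|\psi_j\|_2^2\le2$, we have $\det(\Lambda/2)\le(1+N)^3$.

Now take a union bound over the stages, the levels, the squares and the at most $2^{2^l+4}$ sign vectors at level $l$. With probability at least $1-n^{-2}$, the third term is always at most $C\sqrt{2^l\log n}$. By \eqref{eq:ridge} and the Cauchy--Schwarz inequality,
\[
\|\hat p_l(q)-p_l(q)\|_1\le C\Gamma\sqrt{2^l\log n}\;u_l(q)+\eta_l\big(1+\sqrt{\nu_l(q)}\,u_l(q)\big).
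\]
Inserting this into \eqref{eq:levels} proves validity for large $C_0$.

\medskip\noindent\textbf{Step 3: The sum of the widths.}
Let $u_l^j$ and $\nu_l^j$ be the values at $q^j$ before episode $j$. Then $u_l^j\le1$, and the episode multiplies the determinant of its square by $1+(u_l^j)^2$. Since $y\le2\log(1+y)$ on $[0,1]$, the sum of $(u_l^j)^2$ over the visits to one square is at most $6\log(1+N)$. Moreover, $\nu_l^j$ is at most the total number of visits to that square. Summing over the squares,
\[
\sum_j(u_l^j)^2\le Cm_l^2\log n,\qquad\sum_j\nu_l^j(u_l^j)^2\le CN\log n.
\]
The Cauchy--Schwarz inequality now gives, for every run,
\[
\sum_{j=1}^N\beta^j(q^j)\le C\Gamma^2\sum_{l=0}^J\Big(2^{-l/2}m_l\sqrt N\log n+n^{-1/3}N\sqrt{\log n}\Big)\le C\Gamma^2n^{2/3}\log^2n.
\]
Each summand on the left lies in $[0,C\Gamma^2n^{1/6}\log n]$. By Azuma's inequality, passing to conditional expectations adds at most $C\Gamma^2n^{2/3}\log^{3/2}n$, with probability at least $1-n^{-2}$. Summing over $t$ completes the proof.
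\end{proof}

\subsection{Further Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:policy}]
Every $V_t$ is $K$-Lipschitz. So \eqref{eq:That} gives, on the grid,
\begin{equation}\label{eq:sandwich}
\cT_tV_{t+1}-2K\beta_t\le Q_t\le\cT_tV_{t+1}.
\end{equation}
For $x\in\GG^2$ we also have
\begin{equation}\label{eq:gibbs}
\sum_a\pi_t^\theta(a|x)Q_t(x,a)\le U_t(x)\le\min_{a\in\GG}Q_t(x,a)+\tau\log(n+1).
\end{equation}
The gap in the first inequality is $\tau$ times the relative entropy of $\pi_t^\theta(\cdot|x)$ with respect to the uniform law. The second follows by keeping one term of the sum in \eqref{eq:soft}.

Define $V_T^*=V_T$ and $V_t^*=\min_{a\in\cA}\cT_tV_{t+1}^*(\cdot,a)$. These functions are $K$-Lipschitz by \eqref{eq:lip}. Under any policy $\sigma$ the process $V_t^*(x_t)$ is a submartingale, so $V_0^*(x_0)\le\langle\theta,\varphi_\sigma\rangle$.

Put $\vartheta=\tau\log(n+1)+K\Gamma/n$. We claim that $V_t\le V_t^*+(T-t)\vartheta$. This is clear for $t=T$. Suppose it holds for $t+1$. Every action is within $1/(2n)$ of $\GG$, so \eqref{eq:lip}, \eqref{eq:sandwich} and \eqref{eq:gibbs} give $U_t\le V_t^*+(T-t)\vartheta$ on $\GG^2$. Since $V_t^*(x')-K|x-x'|\le V_t^*(x)$, the claim follows for $t$. In particular,
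\begin{equation}\label{eq:optimism}
V_0(x_0)-\langle\theta,\varphi^*\rangle\le\inf_\sigma\langle\theta,\varphi_\sigma-\varphi^*\rangle+T\vartheta\le\sqrt{\cL^*}+T\vartheta.
\end{equation}

In the other direction, $V_t(x)\ge U_t([x])-K/n$. By \eqref{eq:gibbs}, \eqref{eq:sandwich} and \eqref{eq:lip},
\[
V_t(x)\ge\sum_a\pi_t^\theta(a|x)\big(\cT_tV_{t+1}(x,a)-2K\beta_t([s],a)\big)-\frac{(1+\kappa)K}n.
\]
Take expectations along $\pi^\theta$, sum over $t$ and use $1+\kappa\le3\Gamma$. This yields
\[
\langle\theta,\varphi_{\pi^\theta}\rangle\le V_0(x_0)+2K\sum_{t<T}\EE^{\pi^\theta}\beta_t([s_t],a_t)+\frac{3TK\Gamma}n.
\]
Combining this with \eqref{eq:optimism} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ogd}]
Let $\alpha=D/(G\sqrt n)$. For $y\in\mathcal C$,
\[
\|y_{k+1}-y\|^2\le\|y_k-y\|^2-2\alpha\langle y-y_k,g_k\rangle+\alpha^2G^2.
\]
Summing gives $\sum_k\langle y-y_k,g_k\rangle\le DG\sqrt n$.

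By Theorem~3.5 of \citet{Pinelis}, martingale differences $Z_k$ in a separable Hilbert space with $\|Z_k\|\le\varsigma$ satisfy $\PP(\|\sum_{k\le n}Z_k\|\ge r)\le2\exp(-r^2/(2n\varsigma^2))$. We apply this to $g_k-\bar g_k$ and to $\langle y_k,g_k-\bar g_k\rangle$. With probability at least $1-4n^{-2}$, their sums have norms at most $4G\sqrt{n\log n}$ and $4DG\sqrt{n\log n}$. On this event $\sum_k\langle y-y_k,\bar g_k\rangle\le DG\sqrt n\,(1+8\sqrt{\log n})$ for all $y\in\mathcal C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dir}]
The partial derivatives of $v\in\cV$ are averages of difference quotients along edges, so $\Lip(v)\le1$. There are $2n(n+1)$ edges, so $\|v\|_\cD\le2$. A $1$-Lipschitz function that vanishes at the origin is within $2/n$ of its interpolant, which lies in $\cV$. Kantorovich duality then gives the bound on $W_1$.

In a $j\times j$ grid with unit conductances, the effective resistance between opposite corners is at most $2\log j$ \citep[Chapter~9]{LP}. By the Dirichlet principle, opposite corners $x,x'$ of any subsquare of $\GG^2$ satisfy
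\[
|v(x)-v(x')|\le\sqrt{2\log(n+1)}\,\|v\|_\cD,\qquad v\in\cD.
\]
Every grid point equals or neighbors a point $(i,j)/n$ with $i+j$ even. That point is joined to the origin by two such diagonals, through $(i+j,i+j)/(2n)$. Hence on the grid
\[
|v(x)|\le\big(1+2\sqrt{2\log(n+1)}\big)\|v\|_\cD\le5\sqrt{\log n}\,\|v\|_\cD.
\]
Interpolation preserves this bound.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]\leavevmode

\smallskip\noindent\textbf{Step 1: Two test functions.}
Let $\mathcal E$ be the space of functions $f_\theta$ for which $\theta\in\cH$ has compact support. Its members are smooth, and it is closed under $f\mapsto f(-\,\cdot)$.

The space $\mathcal E$ is dense in $C^2[-3,3]$. Indeed, suppose a continuous linear functional annihilates $\mathcal E$. Its Fourier transform is entire and vanishes almost everywhere on $\{w>0\}$, hence everywhere. The functional then annihilates all polynomials, so it is zero.

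Let $\zeta$ be uniform on $[-1,1]$ and write $H_f(d,y)=\EE f(d+y\zeta)$. Consider even functions $f$ with
\begin{gather}
H_f(0,0)=H_f(0,1)=0,\label{eq:equal}\\
f''(0)>0,\qquad H_f(0,y)>0\ \ (0<y<1),\qquad\partial_yH_f(0,1)<0<\partial_d^2H_f(0,1).\label{eq:open}
\end{gather}
The polynomial $9y^2-25y^4+14y^6$ is an example. For it, $H_f(0,y)=y^2(1-y^2)(3-2y^2)$ and $\partial_d^2H_f(0,1)=2$.

Among even functions satisfying \eqref{eq:equal}, the conditions \eqref{eq:open} are stable under small $C^2$ perturbations. A dense subspace meets every closed subspace of finite codimension densely. So there is an even $f\in\mathcal E$ with \eqref{eq:equal} and \eqref{eq:open}. We scale it so that $\partial_yH_f(0,1)=-1$. By density we can also fix $g\in\mathcal E$ with $H_g(0,0)=0$ and $H_g(0,1)=1$.

The function $H_f$ is even in each argument. At the origin its gradient vanishes and its Hessian is positive definite. Near $(0,1)$ and for $y\le1$ we have $H_f(d,y)\ge H_f(d,1)+c(1-y)\ge cd^2+c(1-y)$. Between these two points $H_f(0,\cdot)$ is positive. Hence there is $\varrho\in(0,1)$ with
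\begin{equation}\label{eq:growth}
H_f(d,y)\ge c\big(d^2+\min(y,1-y)^2\big)\qquad\text{for }|d|\le\varrho,\ 0\le y\le1.
\end{equation}

\medskip\noindent\textbf{Step 2: The models and the target.}
Let $\epsilon>0$ be a small constant, to be fixed in Step 4. Until then the constants $C$ do not depend on $\epsilon$. Put $m=\lceil(n/\epsilon)^{1/4}\rceil$ and $\eta=\epsilon^3m^{-2}$. Choose a smooth $\chi:\RR\to[0,1]$ that is positive exactly on $(0,1)$ and equals one on $[\epsilon,1-\epsilon]$.

Divide $[0,1]^3$ into $m^4$ equal cells $\mathbf i=(i,j,k)$, with $0\le i,j<m$ and $0\le k<m^2$. Attach a sign $\omega_{\mathbf i}$ to each cell. Let $\Phi$ be the standard normal distribution function. On $\cS=[-1,1]$, with $s_0=0$, define
\begin{gather*}
F_0=F_1=\Phi(\varepsilon),\qquad F_2=\eta\sum_{\mathbf i}\omega_{\mathbf i}\,\chi(ms-i)\,\chi(ma-j)\,\chi(m^2\Phi(\varepsilon)-k),\\
F_3=\tfrac12a(1+s)(2\Phi(\varepsilon)-1),\qquad r_1=\varrho s,\qquad r_2=-\varrho a,\qquad r_4=2s.
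\end{gather*}
All other $F_t$ and $r_t$ are zero. Since $\eta m^2\le1$, these models satisfy (BV) with constants independent of $n$ and $\omega$. A simulator call reveals at most one sign, even with derivatives.

Let $\mathbf I$ be the cell containing $(s_2,a_2,\Phi(\varepsilon_3))$, and put $S=\omega_{\mathbf I}$. Then $s_3=\eta SY$, where $Y\in[0,1]$ is the product of the three factors $\chi$. With $D=\varrho(s_1-a_2)$ and $\zeta=2\Phi(\varepsilon_4)-1$,
\[
R_T=D+a_3(1+\eta SY)\,\zeta.
\]
The target is the law of $B^\circ(1+\eta Y^\circ)\zeta$. Here $B^\circ$ is Bernoulli with mean $1/4$, and $Y^\circ$ is the product of the values of $\chi$ at three uniform points of $[0,1]$. All these variables are independent.

Suppose the average $\bar\omega$ of the signs is at least $-1/2$. Choose $a_2=s_1$. Then $\mathbf I$ is uniform and independent of $Y$, and $Y$ has the law of $Y^\circ$. If $s_3>0$, choose $a_3=1$ with probability $1/(2+2\bar\omega)$. In all other cases choose $a_3=0$. This policy attains the target, so $\cL^*=0$.

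\medskip\noindent\textbf{Step 3: Accurate policies.}
Fix a policy $\sigma$. The probabilities $p_{\mathbf i}=\PP(\mathbf I=\mathbf i)$ do not depend on $\omega$. Call $\omega$ \emph{good} if $\cL(\sigma)\le\epsilon^2\eta^2$ in the model $\omega$. We show that for a good $\omega$,
\begin{equation}\label{eq:react}
\sum_{\mathbf i}|p_{\mathbf i}-m^{-4}|\le C\epsilon,\qquad\EE[S\,g(R_T)]\ge\tfrac14-C\epsilon.
\end{equation}

Put $A=-a_3\,\partial_yH_f(D,a_3)$. Taylor's formula gives
\[
\EE f(R_T)=\EE H_f(D,a_3)-\eta\,\EE[SYA]+O(\eta^2),\qquad\int f\,d\mu^*=-\frac\eta4\,\EE Y^\circ+O(\eta^2).
\]
By \eqref{eq:H} these two numbers differ by at most $C\epsilon\eta$. Moreover, $\EE Y^\circ\ge1-6\epsilon$, the variable $A$ is bounded, and $H_f(D,a_3)\ge0$. Therefore
\begin{equation}\label{eq:two}
\EE H_f(D,a_3)\le C\eta,\qquad\EE[SYA]\ge\tfrac14-C\epsilon.
\end{equation}

By \eqref{eq:growth} and Markov's inequality, $\PP(|a_2-s_1|>\epsilon/m)\le C\eta m^2/\epsilon^2=C\epsilon$. The point $(s_2,s_1,\Phi(\varepsilon_3))$ is uniform on $[0,1]^3$. Outside an event of probability $C\epsilon$, it thus lies in the cell $\mathbf I$ and $Y=1$. This proves the first part of \eqref{eq:react}.

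Both $A$ and $H_g(D,a_3)$ are Lipschitz functions of $(D,a_3)$, and they agree at $(0,0)$ and at $(0,1)$. By \eqref{eq:growth} and \eqref{eq:two},
\[
\EE\big|A-H_g(D,a_3(1+s_3))\big|\le C\sqrt\eta\le C\epsilon.
\]
Now $H_g(D,a_3(1+s_3))$ is the conditional mean of $g(R_T)$ given everything up to $a_3$. Together with \eqref{eq:two} and $\PP(Y\ne1)\le C\epsilon$, this proves the second part.

\medskip\noindent\textbf{Step 4: The unseen signs.}
Draw the signs independently and uniformly. Condition on the internal randomness of the algorithm and on the signs of the cells it has queried. Then $\sigma=\hat\sigma$ is fixed. The signs in the set $\cU$ of the remaining cells are still independent and uniform, and at most $n\le\epsilon m^4$ cells lie outside $\cU$.

If $\omega$ is good with conditional probability less than $1/2$, then the conditional mean of the loss is at least $\epsilon^2\eta^2/2$. Suppose now that this probability is at least $1/2$.

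The quantity $\EE[g(R_T);\mathbf I=\mathbf i]$ depends on $\omega$ only through $\omega_{\mathbf i}$. Write it as $b_{\mathbf i}+\omega_{\mathbf i}d_{\mathbf i}$, where $|b_{\mathbf i}|,|d_{\mathbf i}|\le Cp_{\mathbf i}$. In the model $\omega$ we then have
\begin{equation}\label{eq:affine}
\EE g(R_T)=\sum_{\mathbf i}(b_{\mathbf i}+\omega_{\mathbf i}d_{\mathbf i}),\qquad\EE[S\,g(R_T)]=\sum_{\mathbf i}(\omega_{\mathbf i}b_{\mathbf i}+d_{\mathbf i}).
\end{equation}
The first part of \eqref{eq:react} gives $\sum_{\mathbf i\notin\cU}p_{\mathbf i}\le C\epsilon$. For large $n$ it also gives $(\sum b_{\mathbf i}^2)^{1/2}\le C(m^{-2}+\epsilon)\le C\epsilon$. By Chebyshev's inequality, some good $\omega$ satisfies $|\sum_\cU\omega_{\mathbf i}b_{\mathbf i}|\le C\epsilon$. For this $\omega$ the second parts of \eqref{eq:react} and \eqref{eq:affine} yield
\[
\sum_{\mathbf i\in\cU}d_{\mathbf i}\ge\tfrac14-C\epsilon\ge\tfrac18,
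\]
where we now fix $\epsilon$ small enough.

The first expression in \eqref{eq:affine} therefore has conditional variance $\sum_\cU d_{\mathbf i}^2\ge1/(64m^4)$. By \eqref{eq:H}, $\cL(\sigma)\ge c\,|\EE g(R_T)-\int g\,d\mu^*|^2$. In both cases, then, the conditional mean of the loss is at least $cm^{-4}\ge c/n$.

Finally, $\cL\le4$ and $\PP(\bar\omega<-1/2)\le e^{-m^4/8}$. So for large $n$ some $\omega$ with $\bar\omega\ge-1/2$ has $\EE\cL(\hat\sigma)\ge c/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]\leavevmode

\smallskip\noindent\textbf{Step 1: The models and the target.}
The function $k(y)=\int\cos(uy)w(u)\,du$ is of class $C^2$, and $\langle e_y,e_{y'}\rangle=k(y-y')$. Choose $\varrho>0$ with $w_2/2\le-k''\le w_2$ on $[-3\varrho,3\varrho]$.

Let $\chi:\RR\to[0,1]$ be smooth, zero outside $(0,1)$ and equal to one on $[1/4,3/4]$. Put $m=\lceil(4nT)^{1/6}\rceil$. For $\mathbf j=(j_0,\dots,j_{m-1})\in\{0,\dots,m-1\}^m$ define
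\[
g_{\mathbf j}(s,a)=m^{-2}\sum_{i=0}^{m-1}\chi(ms-i)\chi(ma-j_i),\qquad g^*(s)=m^{-2}\sum_{i=0}^{m-1}\chi(ms-i).
\]
The model $\mathbf j$ has $\cS=\RR$, $s_0=0$, $F=g_{\mathbf j}(s,a)+\varepsilon$ and $r(s)=(\varrho/T)\tanh s$. It satisfies (BV) with constants independent of $n$ and $\mathbf j$, and $|R_T|\le\varrho$.

Since $\max_ag_{\mathbf j}(s,a)=g^*(s)$, each model has a policy under which $s_{t+1}=g^*(s_t)+\varepsilon_{t+1}$. Let $R^\circ$ be the cumulative reward of this chain, and let $\varphi_0$ be its characteristic function, which does not depend on $\mathbf j$.

Put $h=e_{2\varrho}-\varphi_0$ and $f=f_h$. For $|y|\le\varrho$,
\[
f'(y)=\EE\int_{y-2\varrho}^{y-R^\circ}\big(-k''(z)\big)\,dz\in[c_1,6c_1],\qquad c_1=w_2\varrho/2.
\]
By \eqref{eq:H} we get $\ell_0:=c_1^2/w_2\le\|h\|^2\le4$. Let $p=\sqrt\ell/\|h\|\in[0,1]$. We take the target $\varphi^*=\varphi_0+ph$, a mixture of the law of $R^\circ$ and $\delta_{2\varrho}$. With $\Delta(\sigma)=\langle h,\varphi_0-\varphi_\sigma\rangle$,
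\[
\cL(\sigma)=\ell+2p\Delta(\sigma)+\|\varphi_\sigma-\varphi_0\|^2.
\]
Step 2 shows that $\Delta\ge0$. It follows that $\cL^*=\ell$ and
\begin{equation}\label{eq:excess}
\cL(\sigma)-\cL^*\ge\sqrt\ell\,\Delta(\sigma)+\tfrac14\Delta(\sigma)^2.
\end{equation}

\medskip\noindent\textbf{Step 2: The cost of a wrong action.}
For $|R|\le t\varrho/T$ define
\[
W_T(s,R)=f(R),\qquad\bar W_t(y,R)=\EE W_t(y+\varepsilon,R),\qquad W_t(s,R)=\bar W_{t+1}\big(g^*(s),R+r(s)\big).
\]
We have $|(g^*)'|\le C/m$. Backward induction gives $\partial_RW_t\in[c_1,6c_1]$ and $|\partial_sW_t|\le C$, and hence $\partial_sW_t\ge c_1r'(s)-C/m$ for $t<T$. For large $n$ it follows that $\partial_y\bar W_t\ge c$ for $y\in[0,1]$ and $t<T$. Also $\partial_y\bar W_T=0$. Telescoping gives
\[
\Delta(\sigma)=\sum_{t<T}\EE^\sigma\Big[\bar W_{t+1}\big(g^*(s_t),R_{t+1}\big)-\bar W_{t+1}\big(g_{\mathbf j}(s_t,a_t),R_{t+1}\big)\Big].
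\]
All terms are nonnegative. Since $T\ge3$, the term $t=1$ is at least $c\,\EE^\sigma[g^*(s_1)-g_{\mathbf j}(s_1,a_1)]$.

In every model $s_1=\varepsilon_1$. Hence the probability
\[
q_i(\sigma,j)=\PP^\sigma\big(0<ma_1-j<1\ \big|\ \tfrac14\le ms_1-i\le\tfrac34\big)
\]
does not depend on the model. The conditioning event has probability at least $c/m$, so
\begin{equation}\label{eq:Delta}
\Delta(\sigma)\ge cm^{-3}\sum_{i=0}^{m-1}\big(1-q_i(\sigma,j_i)\big).
\end{equation}

\medskip\noindent\textbf{Step 3: Information.}
Fix $i$ and all coordinates of $\mathbf j$ except $j_i$. Let $\PP_j$ be the law of the whole experiment when $j_i=j$. Let $\PP_\circ$ be its law when the $i$th term of $g_{\mathbf j}$ is deleted.

Let $N_j$ count the transitions with $0<ms_t-i<1$ and $0<ma_t-j<1$. The state $s_0$ is never counted, and each later state has a conditional density bounded by one. Hence $\sum_j\EE_\circ N_j\le nT/m$. By the chain rule for relative entropy,
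\[
\frac1m\sum_j\mathrm{KL}(\PP_\circ\|\PP_j)\le\frac1m\sum_j\frac{\EE_\circ N_j}{2m^4}\le\frac{nT}{2m^6}\le\frac18.
\]
By Pinsker's inequality the average total variation distance is at most $1/4$. Since $\sum_jq_i(\hat\sigma,j)\le1$, for $m\ge4$ we obtain
\[
\frac1m\sum_j\EE_j\,q_i(\hat\sigma,j)\le\frac1m+\frac14\le\frac12.
\]
Averaging \eqref{eq:Delta} over $\mathbf j$ shows that some model has $\EE\Delta(\hat\sigma)\ge cm^{-2}\ge cn^{-1/3}$. The claim follows from \eqref{eq:excess} and Jensen's inequality.
\end{proof}

\end{document}
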